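\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\qed{\hfill $\Box$}

\begin{document}
\title{Writing Capacity with Encoder Look-Ahead: Tight Bounds for Bidirectional Graphs and Parallel Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The writing capacity of a state transition graph is the largest number of messages that can be written at every transition and read from the present state alone. It can be smaller than the degree by a logarithmic factor. We keep this decoder and determine how much of the loss remains when the encoder knows some future messages. With a look-ahead of one message, every bidirectional graph of average degree $d$ supports $\Omega(d/\sqrt{\ln d})$ messages. This order is tight: for almost all graphs on $n$ nodes, the capacity is $\Theta(n/\ln n)$ without look-ahead and $\Theta(n/\sqrt{\ln n})$ with any positive look-ahead, even an unlimited one. For $n$ parallel cells with an arbitrary fixed transition graph, the loss disappears. A look-ahead of $O(n/\varepsilon)$ messages attains a fraction $1-\varepsilon$ of the spectral upper bound on the number of messages, with zero error and polynomial time encoding and decoding. The tables of this code are drawn at random and are correct with high probability.
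\end{abstract}

\section{Introduction}

In flash memories and phase change memories, the present state limits the states that can be written next. Wadayama, Izumi and Ono \cite{WIO} described such a device by a directed graph $G$. A decoder is then a coloring of the nodes, and each state in use must have every color within one transition. The largest number of colors is the {\em writing capacity} $C(G)$, which is the largest domatic number of a subgraph. They proved $C(G)=\Omega(d/\ln\Delta)$ for bidirectional graphs of average degree $d$ and maximum degree $\Delta$. For dense graphs on $n$ nodes this is $\Omega(n/\ln n)$.

A decoder that knew the previous state could assign a different message to each neighbor. The logarithm therefore looks like the price of reading only the present state. We show that it is largely the price of a second assumption, namely that the encoder knows nothing about the next message. Let $C_a(G)$ be the capacity when the encoder sees $a$ future messages, as it does when write requests wait in a queue. The decoder is unchanged.

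We prove that $C_1(G)=\Omega(d/\sqrt{\ln d})$ for every bidirectional graph, whatever its maximum degree. No larger look-ahead improves this order in the worst case. We also treat a memory of $n$ parallel cells, each with a fixed transition graph. Here the number of messages is at most $\lambda^n$, where $\lambda$ is the spectral radius of one cell. With look-ahead $O(n/\varepsilon)$ we obtain $(1-\varepsilon)\lambda^n$ messages in polynomial time. The redundancy of the whole memory is thus an arbitrarily small fraction of one bit.

Look-ahead is a classical device in constrained coding \cite{Franaszek}. State splitting \cite{ACH} attains the spectral bound, but its decoder reads a window of consecutive states, which a rewritten memory does not retain. Immink \cite{Immink} and Hollmann \cite{Hollmann} gave methods that use look-ahead to obtain single-block decoders for given constraints. We know of no earlier bound of the above kind for all graphs. For parallel cells, the rate per cell goes back to Ahlswede and Zhang \cite{AZ}. The efficient zero-error flash codes of \cite{Shpilka,EnGad} approach their optimal rates at a length exponential in the inverse gap. Those codes need no look-ahead, so they solve a more restricted problem than ours.

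Our approach is as follows. The square root arises as it does for complete minors \cite{BCE,Kostochka,Thomason}: two sets of size $\sqrt{\ln d}$ have $\ln d$ chances to be adjacent. Our requirement is local and must hold again after each step, and the chances are strongly dependent when neighborhoods overlap. We handle this by a two-phase use of the Lov\'asz local lemma (LLL), an idea taken from Feige et al.\ \cite{Feige}, with additional bad events for clusters of overlapping neighborhoods. Irregular graphs are split into nearly regular and unbalanced cases, as in \cite{Girao}. For parallel cells we use a branching process, in the spirit of tree source coding \cite{Jelinek}. The new difficulty is that one fixed coloring must serve every message sequence forever.

\section{Preliminaries}

\subsection{Notation}

Graphs are finite, directed and loopless. A graph is {\em bidirectional} if its edge relation is symmetric, and then we treat it as undirected. The set $N(v)$ consists of $v$ and its outbound neighbors. A {\em walk} is a sequence with $s_i\in N(s_{i-1})$. Let $A_G$ be the 0--1 matrix of the relation $v\in N(u)$, and let $\lambda(G)$ be its spectral radius. We write $[1,M]=\{1,\ldots,M\}$.

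For a graph $H$, the graph $H^n$ describes $n$ parallel cells. Its nodes are the $n$-tuples of nodes of $H$, and $y\in N(x)$ if and only if $y_i\in N(x_i)$ for all $i$. Thus $\lambda(H^n)=\lambda(H)^n$.

\subsection{Writing capacity with look-ahead}

\begin{definition}[Look-ahead capacity]
A code with $M$ messages and look-ahead $a$ consists of a coloring $c:V\to[1,M]$ and an encoder. For every message sequence $m_1,m_2,\ldots$, the encoder produces a walk $s_0,s_1,\ldots$ with $c(s_i)=m_i$ for $i\ge1$. Each $s_i$, including $s_0$, may depend only on $m_1,\ldots,m_{i+a}$. The largest such $M$ is $C_a(G)$. The largest $M$ for which some coloring realizes every finite word along a walk is $C_\infty(G)$.
\end{definition}

For $a=0$, every reachable state sees all colors among the reachable states. Hence
\[
C(G)=C_0(G)\le C_1(G)\le\cdots\le C_\infty(G).
\]
Any smaller number of messages is obtained by merging colors. Look-ahead one has a simple certificate.

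\begin{lemma}[Ready pairs]\label{ready}
Let $c$ be an $M$-coloring and let $\emptyset\ne{\cal R}\subseteq V\times[1,M]$. Suppose that for all $(x,m)\in{\cal R}$ and all $m'$, some $y\in N(x)$ satisfies $c(y)=m$ and $(y,m')\in{\cal R}$. Then $C_1(G)\ge M$.
\end{lemma}
(Proof) Every message occurs in some pair of $\cal R$. The encoder starts with $(s_0,m_1)\in{\cal R}$ and maintains $(s_i,m_{i+1})\in{\cal R}$. \qed

\begin{example}
Take $M\ge2$ hubs with distinct colors. Give every two hubs $M$ new common neighbors, one of each color. Every subgraph has a node of degree at most two, so $C(G)\le3$. Declare the hubs ready for all messages, and each other node ready for the colors of its two hubs. Lemma \ref{ready} gives $C_1(G)\ge M$.
\end{example}

\begin{example}\label{path}
Let $H$ be the bidirectional path on three nodes, so that $\lambda=1+\sqrt2$. Let $j(x)$ count the cells in the middle state. The weights $2^{(j(y)-j(x))/2}\lambda^{-n}$ form a product distribution on $y\in N(x)$. Each cell enters the middle state with probability $1/\lambda$ or $\sqrt2/\lambda$, so every value of $j(y)$ has probability $O(n^{-1/2})$. In any subgraph, a node minimizing $j$ therefore has at most $\sum_{i\ge0}2^{-i/2}\lambda^nO(n^{-1/2})$ neighbors. Thus $C(H^n)=O(\lambda^n/\sqrt n)$.
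\end{example}

\subsection{Probabilistic tools}

We use the Chernoff bound $\Pr[X<\mu/2]\le e^{-\mu/8}$ for a binomial variable of mean $\mu$, Hoeffding's inequality, and the following two results. The first is the general LLL \cite{AS} with weights equal to twice the probabilities.

\begin{lemma}[LLL]
Suppose that each of finitely many bad events is determined by a specified nonempty set of at most $v$ variables from an independent family. Suppose that, for each variable, the probabilities of the events using it sum to at most $1/(4v)$. Then some outcome avoids all bad events.
\end{lemma}

\begin{lemma}[Read-$k$ bound \cite{GLSS}]\label{readk}
Let $X$ be a sum of $g$ indicators that are functions of independent variables. If each variable influences at most $k$ indicators, then $\Pr[X\le {\mathbb E}X-tg]\le e^{-2t^2g/k}$ for $t>0$.
\end{lemma}

\section{Main contributions}

The first two theorems determine the worst case order of the capacity for every positive look-ahead.

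\begin{theorem}[One message of look-ahead]\label{one}
There is an absolute constant $\kappa>0$ such that every bidirectional graph of average degree $d\ge2$ satisfies
\[
C_1(G)\ge \kappa\,\frac{d}{\sqrt{\ln d}}.
\]
The same bound holds for every directed graph with minimum outbound degree $d\ge2$ and maximum inbound degree at most $de^{\sqrt{\ln d}/2}$.
\end{theorem}

\begin{theorem}[Almost all graphs]\label{random}
For a uniformly random bidirectional graph $G$ on $n$ nodes, with probability tending to one, $C(G)=\Theta(n/\ln n)$ and
\[
C_a(G)=\Theta\left(\frac{n}{\sqrt{\ln n}}\right)\quad\mbox{for all }1\le a\le\infty.
\]
The implied constants are absolute.
\end{theorem}

The third theorem gives the capacity of parallel cells up to a factor tending to one. By Example \ref{path}, it is false without look-ahead.

\begin{theorem}[Parallel cells]\label{cells}
Fix a directed graph $H$ and let $\lambda=\lambda(H)$. There is $\delta>0$ such that, for all large $n$ and $e^{-\delta n}\le\varepsilon\le1/2$,
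\[
(1-\varepsilon)\lambda^n\le C_a(H^n)\le C_\infty(H^n)\le\lambda^n
\]
holds with $a=O(n/\varepsilon)$. A randomized algorithm constructs, with probability $1-o(1)$, such a code that is correct for all message sequences. The construction, each write and each read take time polynomial in $n/\varepsilon$.

If all outbound degrees of $H$ are equal, the inequalities also hold with $a=O(\varepsilon^{-1}\ln(n/\varepsilon))$, with no claim on running time. All constants depend on $H$.
\end{theorem}

\section{Bounds on writing capacity}

\subsection{Upper bounds based on counting}

\begin{lemma}[Spectral bound]\label{spectral}
$C_\infty(G)\le\lambda(G)$.
\end{lemma}
(Proof) Different words need different walks, so $M^t\le{\bf 1}^{\sf T}A_G^{t-1}{\bf 1}$. Take $t$-th roots and let $t\to\infty$. \qed

The next argument is the one used for complete minors in \cite{BCE}.

\begin{lemma}[Random graph bound]\label{upper}
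With probability tending to one, the graph of Theorem \ref{random} satisfies $C_\infty(G)\le3n/\sqrt{\log_2n}$ and $C(G)\le5n/\log_2n$.
\end{lemma}
(Proof) Fix a coloring of some of the nodes that uses all $M$ colors. We can select $\lfloor M/2\rfloor$ classes of size at most $2n/M$.

Let $M=\lceil3n/\sqrt{\log_2n}\rceil$. If all words of length two occur, then every two selected classes are joined by an edge. These requirements fail independently, each with probability at least $n^{-4/9}$.

Next let $M=\lceil5n/\log_2n\rceil$, and pick one node from each unselected class. Without look-ahead, each picked node needs a neighbor in each selected class. These requirements fail independently, each with probability at least $n^{-2/5}$.

In both cases there are $\Omega(M^2)$ requirements. For large $n$ they all hold with probability at most $\exp(-n^{3/2})$. There are at most $(n+1)^n$ partial colorings. \qed

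\subsection{Lower bound based on Lov\'asz local lemma}

\begin{lemma}[Nearly regular graphs]\label{key}
Let $d$ be a sufficiently large integer and $K\defeq e^{\sqrt{\ln d}}$. If all outbound degrees of $G$ are at least $3d$ and all inbound degrees are at most $Kd$, then $C_1(G)\ge d/(1000\sqrt{\ln d})$.
\end{lemma}
(Proof) Keep $3d$ outbound edges at each node and split the nodes randomly into two sides. A node has fewer than $d$ outbound neighbors on the opposite side with probability at most $e^{-d/6}$. By LLL, we can fix a split and, for every $x$, a set $\Gamma(x)$ of exactly $d$ outbound neighbors on the opposite side. Put
\begin{align*}
k&=\lceil\ln^2d\rceil, & \rho&=\lceil120\sqrt{\ln d}\,\rceil,\\
M_1&=\lfloor d/(2k)\rfloor, & M_2&=\lfloor k/(4\rho)\rfloor.
\end{align*}
Then $k,\rho=K^{o(1)}$ and $M_1M_2\ge d/(1000\sqrt{\ln d})$. A color is a pair $(i,j)\in[1,M_1]\times[1,M_2]$. Choose both coordinates independently and uniformly at every node, and let $f$ denote the first coordinates.

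{\em Step 1: bad events.} Call a set {\em $j$-poor} if it has at least $k/2$ nodes and fewer than $\rho$ of them have second coordinate $j$. A fixed set is $j$-poor with probability at most
\begin{equation}\label{poor}
e^{-\rho/4}\le K^{-30}.
\end{equation}
Let $S_i(y)$ consist of the first $k$ nodes of $\Gamma(y)\cap f^{-1}(i)$ in a fixed order. If there are fewer than $k$, let $S_i(y)=\emptyset$. For a node $z$ with $f(z)=i$, define
\begin{align*}
Y(z)&=\{y: z\in S_i(y)\},\\
X(z)&=\{z\}\cup\{z'\in f^{-1}(i): |Y(z)\cap Y(z')|\ge d/K^2\}.
\end{align*}
The relation $z'\in X(z)$ is symmetric. Since $|Y(z)|\le Kd$, double counting gives $|X(z)|\le1+kK^3\le K^4$.

Let ${\cal A}_{z,j}$ be the event that $S_{f(z)}(y)\cap X(z)$ is $j$-poor for more than $d/K^2$ nodes $y\in Y(z)$. By (\ref{poor}) and Markov's inequality,
\begin{equation}\label{pa}
\Pr[{\cal A}_{z,j}\mid f]\le K^{-27}.
\end{equation}
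Let ${\cal B}_{x,i,i',j}$ be the event that both of the following hold:
\begin{itemize}
\item $S_{i'}(y)$ is $j$-poor for at least $\rho$ nodes $y\in S_i(x)$;
\item no ${\cal A}_{z,j}$ with $z\in\bigcup_{y\in S_i(x)}S_{i'}(y)$ occurs.
\end{itemize}

{\em Step 2: probability of $\cal B$.} We claim that
\begin{equation}\label{pb}
\Pr[{\cal B}_{x,i,i',j}]\le d^{-40}.
\end{equation}
Call a sequence $y_1,\ldots,y_\rho$ of distinct nodes of $\Gamma(x)$ {\em harmful} if every $S_{i'}(y_s)$ is $j$-poor and no ${\cal A}_{z,j}$ occurs for $z$ in their union. This property depends only on the colors on the side of $x$. The nodes $y_s$ lie on the other side, and $\cal B$ requires a harmful sequence with all $f(y_s)=i$. Thus $\Pr[{\cal B}]$ is at most $M_1^{-\rho}$ times the expected number of harmful sequences.

Put $F_s=\bigcup_{t<s}S_{i'}(y_t)$. Call $s$ {\em fresh} if $|S_{i'}(y_s)\setminus F_s|\ge k/2$. Freshness depends only on $f$. In a harmful sequence, the sets $S_{i'}(y_s)\setminus F_s$ at the fresh indices are disjoint and $j$-poor. By (\ref{poor}), the expected number of harmful sequences with at least $\rho/2$ fresh indices is at most $d^\rho K^{-\rho/2}$.

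Now let $s$ be an index of a harmful sequence that is not fresh. The set $I=S_{i'}(y_s)\cap F_s$ has more than $k/2$ nodes. Take $z\in I$. If some $z'\in I$ lies outside $X(z)$, then $y_s$ belongs to $Y(z)\cap Y(z')$, which has fewer than $d/K^2$ nodes. Otherwise $S_{i'}(y_s)\cap X(z)$ is $j$-poor. Since ${\cal A}_{z,j}$ fails, this leaves at most $d/K^2$ possibilities for $y_s$. Given the earlier terms, the number of choices for $y_s$ is therefore at most
\[
(|F_s|^2+|F_s|)\,d/K^2\le d/K.
\]
So at most $2^\rho d^\rho K^{-\rho/2}$ harmful sequences have fewer than $\rho/2$ fresh indices. Altogether,
\[
\Pr[{\cal B}]\le2(2d/M_1)^\rho K^{-\rho/2}\le K^{-\rho/3}\le d^{-40}.
\]

{\em Step 3: first coordinates.} Say that $f$ is bad at $x$ if some $S_i(x)$ is empty, or if $\Pr[{\cal B}_{x,i,i',j}\mid f]>d^{-20}$ for some $i,i',j$. There are at most $d^2$ such triples. By the Chernoff bound, (\ref{pb}) and Markov's inequality, this has probability at most $de^{-k/4}+d^{-18}\le2d^{-18}$.

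The event depends only on $f$ on $\Gamma(x)$ and on those sets $\Gamma(y')$ that meet $\bigcup_{y\in\Gamma(x)}\Gamma(y)$. It uses at most $d^5$ variables, and each variable is used by at most $d^5$ events. By LLL we fix an $f$ that is bad nowhere.

{\em Step 4: second coordinates.} Now ${\cal A}_{z,j}$ uses only the second coordinates on $X(z)$. Each event $\cal B$ uses those on at most $k^2$ such sets. Every event thus uses at most $K^5$ variables. A variable is used by at most $K^4M_2$ events $\cal A$ and by at most $K^4(Kd)^2M_2\le d^3$ events $\cal B$. By (\ref{pa}) and Step 3, their probabilities sum to at most $K^{-22}+d^{-17}\le1/(4K^5)$. LLL gives a coloring that avoids all of them.

Declare $x$ ready for $(i,j)$ if $S_i(x)$ is not $j$-poor. For every color $m'$, fewer than $\rho$ nodes of $S_i(x)$ fail to be ready for $m'$. In particular, ready pairs exist. If $x$ is ready for $(i,j)$, then $S_i(x)$ contains at least $\rho$ nodes of that color, and one of them is ready for $m'$. Lemma \ref{ready} applies. \qed

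\subsection{Proof of Theorems \ref{one} and \ref{random}}

Two lemmas remove the restriction on the maximum degree. Graphs in these lemmas are bidirectional.

\begin{lemma}[Degree classes]\label{classes}
Let $d$ be a positive integer and $d\le t_1\le t_2$. A graph of average degree at least $48d$ has a nonempty bipartite subgraph with sides $A,B$ and minimum degree at least $d$, with the following properties. All degrees in $A$ are at most $12d$. The degrees in $B$ all lie in the same one of the ranges $[d,t_1]$, $[t_1/4,t_2]$, $[t_2/4,\infty)$.
\end{lemma}
(Proof) Pass to a bipartite subgraph of minimum degree at least $12d$, with $|A|\ge|B|$. Keep exactly $12d$ edges at each node of $A$, and let $g(b)$ be the resulting degree of $b\in B$. The thresholds $t_1,t_2$ divide $B$ into three classes. Keep a class that meets $e\ge4d|A|$ edges. Repeatedly delete nodes of $A$ of degree less than $d$, and nodes $b$ of degree less than $\max\{d,g(b)/4\}$. At most $d|A|+d|B|+e/4<e$ edges are lost. \qed

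\begin{lemma}[No look-ahead]\label{zero}
For a large integer $D$, average degree at least $48D$ implies $C(G)\ge M\defeq\lfloor D/(6\ln D)\rfloor$.
\end{lemma}
(Proof) A set of $D$ randomly colored nodes misses one of the $M$ colors with probability at most $D^{-5}$. By LLL, any family of $D$-sets that covers each node at most $D^3$ times can be colored so that every set contains all colors.

Apply Lemma \ref{classes} with $t_1=t_2=D^3$. In the first two cases, choose $D$ neighbors of each node and use this observation. In the third case, $|A|\ge D^2|B|/48>2D|B|$. Color $B$ so that at least half of $A$ sees all colors, and discard the rest of $A$. Whenever a node of $B$ has fewer than $D$ remaining neighbors, delete it together with those neighbors. Fewer than $D|B|$ nodes of $A$ are deleted in this way, so some survive, and each survivor keeps all its neighbors. Finally, choose $D$ neighbors of each surviving node of $B$ and color $A$ by the observation. \qed

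We now prove Theorem \ref{one}. Bounded degrees are covered by the choice of $\kappa$, and the directed statement follows from Lemma \ref{key}. For the bidirectional statement, let $d$ from now on be the integer part of $1/48$ of the average degree, and put $\ell=\ln d$.

If some subgraph has all its degrees between $d/4$ and $d\ell^4$, then Lemma \ref{key} with parameter $\lfloor d/12\rfloor$ finishes the proof. Assume that there is no such subgraph. We show that in this case $C_1(G)\ge M\defeq\lfloor d/4\rfloor$.

Apply Lemma \ref{classes} with $t_1=d\ell^4$ and $t_2=d^{10}$, and work in the resulting bipartite graph. Our assumption excludes the first range. It also implies the following property.

\smallskip\noindent
(P) If $F\subseteq B$ and $1\le|F|\le12d\ell^2$, then fewer than $|F|$ nodes of $A$ have at least $d/2$ neighbors in $F$.
\smallskip

\noindent
Indeed, $|F|$ such nodes together with $F$ span a graph of average degree at least $d/2$. It has a subgraph of minimum degree at least $d/4$ and maximum degree at most $|F|$.

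We claim that there is a nonempty $M$-colored set $B'\subseteq B$ with the next property.

\smallskip\noindent
(Q) For every $b\in B'$ and every $m'$, at least $d\ell^2$ neighbors of $b$ are adjacent to a node of $B'$ of color $m'$.
\smallskip

{\em Degrees in $B$ between $d\ell^4/4$ and $d^{10}$.} Take $B'=B$ and color it randomly. Let $b$ have degree $g$, and let $F$ consist of the nodes adjacent to at least $g/\ell^2$ neighbors of $b$. Then $b\in F$ and $|F|\le12d\ell^2$. By (P), at least $g/2$ neighbors of $b$ have $d/2$ or more neighbors outside $F$. Each of them sees color $m'$ outside $F$ with probability at least $1-e^{-2}>3/4$. Each variable influences at most $g/\ell^2$ of these indicators. By Lemma \ref{readk}, fewer than $g/4$ succeed with probability at most $e^{-\ell^2/16}$. All degrees are polynomial in $d$, so LLL gives (Q).

{\em Degrees in $B$ at least $d^{10}/4$.} Define graphs $J_1,J_2$ on $B$. Two nodes are joined in $J_1$ if they have at least $d^2$ common neighbors, and in $J_2$ if they have at least one. Suppose that $b$ has degree below $d\ell^2$ in $J_1$ and below $d^6$ in $J_2$. Let $F$ consist of $b$ and its $J_1$-neighbors. All but at most $d^8$ neighbors of $b$ then have their entire neighborhood in $F$, contrary to (P). Hence $J_1$ has average degree at least $d\ell^2/2$, or $J_2$ has average degree at least $d^6/2$.

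In the first case, Lemma \ref{zero} gives an $M$-colored subgraph of $J_1$ in which every node sees all colors. Its node set satisfies (Q). In the second case, the lemma gives such a subgraph of $J_2$ with $d^5$ colors. Merge these into $M$ groups of at least $d^4$ colors. Each node $b$ of the subgraph now shares a neighbor with at least $d^4$ nodes of each color. A node of $A$ accounts for at most $12d$ of them, so (Q) holds again.

It remains to color $A$. For each $(b,m')$, fix $\lceil d\ell^2\rceil$ of the neighbors given by (Q). Under a random coloring, they miss some color with probability at most $Me^{-\ell^2}$. A node of $A$ belongs to at most $12dM$ of these sets, so LLL makes every set contain all colors. Declare the nodes of $B'$ ready for all messages. Declare a node of $A$ ready for the colors of its neighbors in $B'$. Lemma \ref{ready} completes the proof of Theorem \ref{one}.

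A random graph has average degree $(1/2+o(1))n$ with probability tending to one. Theorem \ref{random} therefore follows from Theorem \ref{one} and Lemmas \ref{upper} and \ref{zero}. \qed

\subsection{Lower bound based on a branching process}

When most neighborhoods are almost disjoint, almost nothing needs to be lost. The weights in the next lemma allow unequal degrees.

\begin{lemma}[Branching bound]\label{branch}
Let $G=(V,E)$ have real weights $1\le r(x)\le R$, let $M$ be a positive integer, and let $0<\varepsilon\le1$. Let $W\ge\max\{R,1/\varepsilon,\ln|V|\}$ be an integer larger than an absolute constant, and put $\eta=W^{-20}$. Say that $x,x'$ {\em overlap} if $|N(x)\cap N(x')|>\eta M$. Suppose that for all $x,x'\in V$:
\begin{enumerate}
\item[(i)] $\sum_{y\in N(x)}r(y)\ge(1+4\varepsilon)Mr(x)$;
\item[(ii)] at most $\eta M$ nodes of $N(x)$ overlap $x'$.
\end{enumerate}
Put $T=\lceil20\varepsilon^{-1}\ln W\rceil$. With probability at least $1-e^{-W}$, a uniformly random $M$-coloring is the decoder of a code with look-ahead $2T$. Each write takes time polynomial in $|V|$ and $T$.
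\end{lemma}
(Proof) Put $L=2W^6$ and note that $T\le W^2$. Condition (i) gives $|N(x)|\ge M/W$, so every node overlaps itself. Then (ii) gives $M\ge W^{20}$. Applying (i) at a node of largest weight gives $M\le|V|$.

For a node $x$ and a word $w$, let $D_0=\{x\}$ and
\[
D_t=\{y: c(y)=w_t,\ y\in N(u)\mbox{ for some }u\in D_{t-1}\}.
\]
Call $x$ {\em fertile} for $w_1\cdots w_T$ if some $D_t$ with $1\le t\le T$ contains at least $L$ nodes outside $D_0\cup\cdots\cup D_{t-1}$. We show that, with the stated probability:
\begin{enumerate}
\item[(a)] every word of length $T$ has a fertile node;
\item[(b)] for every $w\in[1,M]^{2T}$ and every $x$ fertile for $w_1\cdots w_T$, there are $1\le t\le T$ and a node of $D_t$ fertile for $w_{t+1}\cdots w_{t+T}$.
\end{enumerate}
These suffice. The encoder starts by (a), follows a walk to the node given by (b), and repeats. It finds these nodes by computing the sets $D_t$.

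We expose the coloring by queries ``is $c(y)=m$?''. A {\em scan} of $u$ runs through $N(u)$ in a fixed order. A node is {\em touched} once it has been queried.

{\em Step 1: one of many roots is fertile.} Condition on any history whose touched nodes lie in $\bigcup_{u\in\Phi_0}N(u)$, where $|\Phi_0|\le2LT$. Take $L/2$ roots that overlap neither each other nor a node of $\Phi_0$, and a word $w'$ of length $T$. We claim that
\begin{equation}\label{roots}
\Pr[\mbox{no root is fertile for }w']\le e^{-W^4/2}.
\end{equation}

Grow a tree from each root in turn, one generation at a time. Let $\Phi$ consist of $\Phi_0$, all roots, and all tree nodes created so far. When scanning a node $u$ at depth $s<T$, skip every $y$ that is touched or overlaps a node of $\Phi$. For every other $y$, query whether $c(y)=w'_{s+1}$, and if so make $y$ a child of $u$. Stop a tree with {\em success} as soon as it has $LT$ nodes besides its root. These nodes are distinct, so success implies that the root is fertile.

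At all times $|\Phi|\le L^2T$, and the scanned node overlaps no other node of $\Phi$. Hence at most $L^2T\eta M$ of its neighbors were touched before its scan. By (ii), at most as many are skipped because of overlap. The skipped weight is at most $2L^2TR\eta M\le\varepsilon M$. A completed scan of $u$ therefore queries weight at least $(1+3\varepsilon)Mr(u)$.

Given the past, the answer $\xi\in\{0,1\}$ to a query on $y$ has mean $1/M$. For $0<\theta\le\theta_0\defeq\varepsilon/R$, this gives
\[
{\mathbb E}\exp\left(-\theta r(y)\xi+(1-\varepsilon/2)\theta r(y)/M\right)\le1.
\]
The product of these exponentials over successive queries is a nonnegative supermartingale. Let $Z_s$ be the weight of generation $s$ of the current tree, with $Z_s=\infty$ once success has occurred. Since $(1+3\varepsilon)(1-\varepsilon/2)\ge1+\varepsilon$, we obtain
\[
{\mathbb E}[e^{-\theta Z_{s+1}}\mid\mbox{past}]\le e^{-\theta(1+\varepsilon)Z_s}.
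\]
Iterating, and using $Z_0\ge1$,
\[
{\mathbb E}\exp\left(-\theta_0(1+\varepsilon)^{-T}Z_T\right)\le e^{-\theta_0}.
\]
On failure, $Z_T\le LTR\le2W^9\le(1+\varepsilon)^T/2$. Thus each tree fails with conditional probability at most $e^{-\theta_0/2}$. All of them fail with probability at most $e^{-\theta_0L/4}$, which proves (\ref{roots}).

{\em Step 2: a fertile node supplies roots.} Fix $x$ and $w$, and start with no node touched. Compute $D_1,D_2,\ldots$ by scans that skip nothing. Stop as soon as $L$ new nodes have been found in one generation, or after $T$ generations. At most $2LT$ nodes are found, counting $x$, and there are at most $2LT^2$ scans.

Call a new node {\em dirty} if it overlaps a node found earlier. By (ii), at most $4L^2T^3\eta M$ queries could produce a dirty node. Earlier answers exclude at most $T$ colors for a node not yet found. So each such query succeeds with conditional probability at most $2/M$. The probability of $L/2$ or more dirty nodes is therefore at most
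\[
(8L^2T^3\eta)^{L/2}\le e^{-L/2}.
\]
Outside this event, if $x$ is fertile, the last generation contains $L/2$ new nodes that are not dirty. They are roots as in Step 1, with $\Phi_0$ the set of scanned nodes. Hence (b) fails for $(x,w)$ with probability at most $2e^{-W^4/2}$.

For (a), use (ii) to choose $L/2$ pairwise non-overlapping nodes greedily from any $N(x)$. Apply (\ref{roots}) with the empty history.

There are at most $|V|M^{2T}+M^T\le2e^{3W^3}$ cases in (a) and (b). A union bound finishes the proof. \qed

\section{Polynomial time codes for parallel cells}

This section proves Theorem \ref{cells}. The upper bound is Lemma \ref{spectral}. For the lower bound, replace $H$ by a strongly connected component of spectral radius $\lambda$. If the outbound degrees are equal, choose a component that no edge leaves. Let it have $q$ nodes. If it is complete, then $\lambda=q$ and every state can have its own color. Assume that it is not complete, so that $\lambda\ge2$. We first verify Lemma \ref{branch} for a large block of $b$ cells.

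{\em Choice of the subgraph.} Let $h>0$ satisfy $A_Hh=\lambda h$, and define the stochastic matrix
\[
P(u,v)=\frac{A_H(u,v)h(v)}{\lambda h(u)}.
\]
It is irreducible with positive diagonal. Let $\pi$ be its stationary distribution. Choose $s_0$ so that $\|\nu P^{s_0}\|_1\le\|\nu\|_1/2$ for all row vectors $\nu$ of sum zero. On these vectors, the norm $\|\nu\|=\sum_{0\le s<s_0}\|\nu P^s\|_1$ satisfies $\|\nu P\|\le(1-1/(2s_0))\|\nu\|$.

Let $\tau(x)$ be the empirical distribution of the entries of $x$. For a small rational $\gamma>0$, we use the subgraph of $H^b$ induced by
\[
\tilde V=\{x:\|\tau(x)-\pi\|\le\gamma\},
\]
which is nonempty for large $b$. Let $r(x)$ be proportional to $\prod_ih(x_i)$, with minimum one on $\tilde V$. Its maximum on $\tilde V$ is $R=e^{O(\gamma b)}$.

{\em Condition (i).} Move each coordinate of $x\in\tilde V$ independently according to $P$. A state $y\in N(x)$ is reached with probability $r(y)/(\lambda^br(x))$. The mean of $\tau(y)$ is $\tau(x)P$, which is within $(1-1/(2s_0))\gamma$ of $\pi$. By Hoeffding's inequality, $y\notin\tilde V$ with probability at most $e^{-\gamma'b}$, for some $\gamma'>0$ depending on $\gamma$. For $\max\{e^{-\gamma'b},2^{-b}\}\le\varepsilon'\le1/12$, condition (i) therefore holds with parameter $\varepsilon'$ and
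\begin{equation}\label{block}
M=\left\lfloor\frac{1-\varepsilon'}{1+4\varepsilon'}\lambda^b\right\rfloor\ge(1-6\varepsilon')\lambda^b\ge\lambda^b/2.
\end{equation}

{\em Condition (ii).} Let $N^2(u)\supseteq N(u)$ be the set reached from a cell state $u$ in two steps. The inclusion is strict for some $u$, because $H$ is strongly connected and not complete. Hence
\[
\sum_u\pi(u)\left(|N^2(u)|-|N(u)|\right)>0.
\]
For all sufficiently small $\gamma$ and all $x,x'\in\tilde V$, it follows that $\sum_i(|N^2(x_i)|-|N(x_i')|)=\Omega(b)$. So $N^2(x_i)\not\subseteq N(x_i')$ in $\Omega(b)$ coordinates. Two steps of the chain from $x$ thus end in $N(x')$ with probability at most $e^{-\beta b}$, where $\beta>0$ does not depend on $\gamma$.

Each two-step walk inside $\tilde V$ has probability at least $1/(R\lambda^{2b})$. Therefore at most $4RM^2e^{-\beta b}$ such walks lead from $x$ to $N(x')$. A violation of (ii) would give more than $W^{-40}M^2$ of them. Consequently (ii) holds whenever $\max\{4,R\}\le W\le e^{\beta b/42}$.

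Fix $\gamma$ so that $R\le e^{\beta b/43}$, and put $\delta_0=\min\{\gamma',\beta/43,\ln2\}$. For large $b$ and $e^{-\delta_0b}\le\varepsilon'\le1/12$, Lemma \ref{branch} applies with
\[
W=\lceil\max\{R,1/\varepsilon',b\ln q\}\rceil.
\]
It gives the message count (\ref{block}) with look-ahead $O(\ln W/\varepsilon')=O(b/\varepsilon')$.

{\em The algorithm.} Put $\delta=\delta_0/2$. Given $n$ and $\varepsilon$, let
\[
b=\lceil\delta_0^{-1}\ln(n/\varepsilon)\rceil,\qquad \varepsilon'=\frac{\varepsilon b}{6n}.
\]
For large $n$ we have $6\le b\le n$ and $e^{-\delta_0b}\le\varepsilon'\le1/12$. Divide the cells into at most $n/b$ blocks with lengths between $b$ and $2b$. Draw a random coloring table for each block, and run the block encoders in parallel. A message is a tuple of block messages. By (\ref{block}), their number is at least
\[
(1-6\varepsilon')^{n/b}\lambda^n\ge(1-\varepsilon)\lambda^n,
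\]
and the look-ahead is $O(b/\varepsilon')=O(n/\varepsilon)$.

A block has at most $q^{2b}=(n/\varepsilon)^{O(1)}$ states. Membership in $\tilde V$ needs only arithmetic in a fixed algebraic number field. The construction, encoding and decoding thus take polynomial time. In every block $W^2\ge b\ln q/\varepsilon'\ge n$, so all tables are correct with probability at least $1-ne^{-\sqrt n}$.

If the outbound degrees are equal, then $h$ is constant and $R=1$. A single block with $b=n$ and $\varepsilon'=\varepsilon/6$ has $W=O(n/\varepsilon)$, which gives the smaller look-ahead. This completes the proof of Theorem \ref{cells}. \qed

We do not know the least look-ahead for which Theorem \ref{cells} holds. Our arguments also leave open the exact order of $C(H^n)$ without look-ahead.

\end{document}
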